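\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Estimating infinitely many marks of a thinned Poisson process:\\
a M\"untz condition for the maximum likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum likelihood estimator of the distribution $G$ of marks of a
Poisson process observed through $k$ successive thinnings, the mark of a point
being its probability of surviving one thinning. Anevski and Pastukhov proved
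consistency and asymptotic normality when $G$ has a known finite number $s$ of
atoms and $k=2s-1$. We allow $s$ to be unknown and infinite. For $k=\infty$ and
every $G$ with a power tail at $1$, we derive the limit distribution of the fitted
intensities and their linear functionals at the rate $\sqrt n$. The limit is
Gaussian if and only if $\sum_{p\in\supp G}(1-p)=\infty$. An individual mark and
its weight can be estimated at the rate $\sqrt n$, locally uniformly, if and only
if this series converges, and the maximum likelihood estimator then attains that
rate. We interpret the results for multilayer neutron detectors.
\end{abstract}

\section{Introduction}

The problem treated here arises in neutron detection. A beam enters a detector
with $k$ layers, and one records how many neutrons each layer absorbs. The
probability $p$ that a neutron passes a layer is a function of its wavelength.
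Estimating the spectrum of the beam therefore amounts to estimating the
distribution $G$ of $p$.

Anevski and Pastukhov \cite{AP} considered
$G=\sum_{r=1}^s q_r\delta_{p_r}$, with $s$ finite and known, a known beam
intensity, and exactly $k=2s-1$ layers. They obtained the maximum likelihood
estimator (mle) from a Sylvester--Ramanujan system of equations. Their main
result, \cite[Theorem 3.3]{AP}, is that the mle is strongly consistent and
asymptotically normal as the number $n$ of runs grows.

This paper extends that theorem to spectra with infinitely many wavelengths. The
basic example is a dominant wavelength with all its overtones, for which the marks
$p_r$ accumulate at $1$. We maximise the likelihood over all spectra, so that
neither $s$ nor the intensity has to be known. For a fixed finite $k$ a standard
argument shows that the fitted intensities are asymptotically normal exactly when
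$k\le2s$, and this contains the result of \cite{AP}. Our contribution is the case
$k=\infty$. Assuming that $G$ has a power tail at $1$, cf.\ \eqref{D}, we show that
the role of $s$ is taken over by the M\"untz sum
\begin{equation}\label{S}
S(G)=\sum_{p\in\supp G}(1-p)\in(0,\infty].
\end{equation}
The fitted intensities always have a limit distribution at the rate $\sqrt n$, in
a functional sense, and the limit is Gaussian if and only if $S(G)=\infty$. A
single pair $(q_r,p_r)$ can be estimated at the rate $\sqrt n$ if and only if
$S(G)<\infty$, and in that case the mle has this rate and a limit distribution.

For $k=\infty$ our estimator is the nonparametric mle in a mixture of geometric
distributions. Lambert and Tierney \cite{LT} proved asymptotic normality of the
fitted probabilities in Poisson mixtures whose mixing distribution has bounded
infinite support and satisfies a condition at zero. B\"ohning and Patilea
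\cite{BP} extended this to power series mixtures, and van de Geer \cite{vdG97}
gave sufficient conditions in general mixtures. More recently, Balabdaoui,
Besdziek and Wang \cite{BBW} obtained the Hellinger rate
$(\log n)^{3/2}n^{-1/2}$ for the mle, and the rate $n^{-1/2}$ in $\ell_p$ for
modified estimators, when the mixing distribution stays away from the radius of
convergence. For finitely supported mixing distributions on a compact parameter
set, Zhang and Volgushev \cite{ZV} proved parametric rates in Gaussian and Poisson
mixtures, and Le, Pham, Rinaldo and Ho \cite{LPRH} found limit laws for the mle
with a bounded number of components. In our setting the support is infinite, it
reaches the radius of convergence, and it may be very sparse. We know of no
earlier limit theorem or criterion for normality in this generality. In
particular, infinite support turns out to be insufficient for normality.

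The proof writes the mle as a projection onto a moment cone. We bound the error of
this projection by the errors of linear projections onto spans of geometric
sequences, and then show that the family of \emph{all} such linear projections is
small. The tools we borrow are the piecewise linearity of projections onto
polyhedral cones, cf.\ \cite{MW}, Hedenmalm's extremal functions in Bergman spaces
\cite{He}, and the argument of Shapiro and Shields \cite{SS} for zeros on a
radius. For the M\"untz--Sz\'asz theorem, see \cite{BE}.

The rest of the paper has the following structure. Section \ref{sec:model}
describes the model. In Section \ref{sec:mle} we characterise the mle, treat
consistency and finite $k$ in Theorem \ref{thm:finite}, and prove the main result,
Theorem \ref{thm:main}. Individual marks are the subject of Section
\ref{sec:marks} and Theorem \ref{thm:marks}. Section \ref{sec:disc} discusses the
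results and their limitations.

\section{Motivation and description of the model}\label{sec:model}

Neutrons arrive according to a Poisson process with intensity $\lambda>0$. They
carry independent marks with distribution $G$ on $(0,1)$, and $s\le\infty$ denotes
the number of support points of $G$. A neutron with mark $p$ passes each layer
with probability $p$ and is otherwise absorbed. We number the layers by
$0\le i<k$. The case $k=\infty$ describes a detector deep enough to absorb every
neutron. Put
\[
d\nu(p)=\lambda(1-p)\,dG(p),\qquad m_i=\int p^i\,d\nu(p).
\]
We observe $n$ independent runs of a fixed duration $t$. Let $N=nt$, and let
$Nb_i$ be the total count in layer $i$. By the thinning property, cf.\
\cite{AHKP} and \cite[Lemma 2.1]{AP}, the $Nb_i$ are independent Poisson variables
with means $Nm_i$. We write $Z^n=\sqrt N(b-m)$, and $Z$ denotes a sequence of
independent $\mathcal N(0,m_i)$ variables.

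Short wavelengths correspond to $p$ near $1$. For the limit theorems with
$k=\infty$ we assume that, for some $a\in(0,\infty)$,
\begin{equation}\label{D}
G([1-\varepsilon,1))=\varepsilon^{a+o(1)}\qquad\text{as }\varepsilon\downarrow0.
\end{equation}
Nothing else is required of $G$, which may be discrete, singular or absolutely
continuous. The estimator does not use $a$. Throughout, $C$ and $c$ are positive
constants that may change from line to line. They depend only on $\lambda$, $G$
and quantities declared fixed.

\begin{lemma}\label{lem:m}
The sequence $m$ is decreasing and $m_im_j\le m_0m_{i+j}$. Under \eqref{D},
$m_i=i^{-1-a+o(1)}$ and $1-m_{i+1}/m_i\le C(\log i)/i$ for $i\ge2$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality the ratios $m_{i+1}/m_i<1$ are nondecreasing.
This gives the first claim and $m_{i+1}/m_i\ge(m_i/m_0)^{1/i}$. For
$\delta\in(0,1)$,
\begin{align*}
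i\,m_{2i}&\le\sum_{j\ge i}m_j=\lambda\int p^i\,dG
 \le\lambda G([1-i^{\delta-1},1))+\lambda e^{-i^\delta},\\
m_i&\ge\lambda i^{-1-\delta}(1-1/i)^i\,G([1-1/i,\,1-i^{-1-\delta})).
\end{align*}
Now use \eqref{D} and let $\delta\downarrow0$.
\end{proof}

\section{The maximum likelihood estimator of $G$}\label{sec:mle}

Let $\hat\nu$ be a measurably chosen maximiser of the normalised log likelihood
\[
\sum_{i<k}(b_i\log x_i-x_i),\qquad x_i=\int p^i\,d\nu'(p),
\]
over all finite measures $\nu'$ on $[0,1]$, and put $\hat m_i=\int p^i\,d\hat\nu$.
A maximiser exists because the criterion is weakly upper semicontinuous and tends
to $-\infty$ with the total mass. We work on the event that the first $\min(k,2)$
layers have positive counts, which occurs eventually, almost surely. Then
$\hat m_i>0$ for all $i<k$. For $k=\infty$ we set
\[
\hat\lambda=\sum_i\hat m_i,\qquad
d\hat G(p)=\frac{d\hat\nu(p)}{\hat\lambda(1-p)}.
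\]
Imposing a known intensity, $\sum_ix_i=\lambda$, would only rescale $\hat\nu$ and
give the same $\hat G$. Our object of study is $Y^n=\sqrt N(\hat m-m)$.

\subsection{The moment problem and consistency of the mle}

Define
\[
\rho_i=\frac{b_i}{\hat m_i}-1,\quad
\varphi_i=\frac{\hat m_i-m_i}{\hat m_i+m_i},\quad
u_i=\frac{(\hat m_i-m_i)^2}{\hat m_i+m_i},\quad
v_i=\frac{2b_i\varphi_i^2}{1+\varphi_i}.
\]
Note that $u_i\ge m_i\varphi_i^2$ and $v_i\ge b_i\varphi_i^2$. The next lemma
combines the gradient characterisation of Lindsay \cite{Li} with a version of the
basic inequality for convex models, cf.\ \cite[Lemma 4.5]{vdG00}.

\begin{lemma}\label{lem:kkt}
The function $R(p)=\sum_{i<k}\rho_ip^i$ is nonpositive on $[0,1)$, and
$\sum_{i<k}\rho_i\hat m_i=0$. Furthermore,
\begin{gather}
\hat m_i+m_i\rho_i=b_i+u_i+v_i-2(b_i-m_i)\varphi_i,\label{id}\\
\sum_{i<k}(u_i+v_i)\le2\sum_{i<k}(b_i-m_i)\varphi_i.\label{basic}
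\end{gather}
If $k=\infty$ and $i_*$ is the last layer with a positive count, then $\hat\nu$ is
supported by finitely many points of $[0,i_*/(i_*+1)]$.
\end{lemma}

\begin{proof}
Adding a small mass at $p$ gives $R(p)\le0$. Rescaling $\hat\nu$ gives
$\sum(b_i-\hat m_i)=0$, that is, $\int R\,d\hat\nu=0$. Identity \eqref{id} follows
from
\[
m_i/\hat m_i-1=-2\varphi_i+2\varphi_i^2/(1+\varphi_i),\qquad
\hat m_i-m_i=u_i+2m_i\varphi_i.
\]
Summing it and using $\sum m_i\rho_i=\int R\,d\nu\le0$ gives \eqref{basic}. For
$k=\infty$, the measure $\hat\nu$ is concentrated on the maximum points of the
polynomial $(1-p)R(p)=\sum_{i\le i_*}(b_i/\hat m_i)(1-p)p^i-1$, which is strictly
decreasing on $[i_*/(i_*+1),1]$.
\end{proof}

Suppose that $k<\infty$, or that \eqref{D} holds. Let $\cH$ be the Hilbert space
of real sequences $(y_i)_{i<k}$ with $\|y\|_\cH^2=\sum y_i^2/m_i<\infty$. It
contains $e_p=(p^i)_{i<k}$ for $p\in[0,1)$. Let $\cC$ be the closed convex cone
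generated by these vectors. By dominated convergence $m\in\cC$. Hence the sets
$\cC-\sqrt N m$ increase with $N$, and the closure of their union is a convex cone
$\cT$. We denote the projections onto $\cC-\sqrt Nm$ and $\cT$ by $\Pi_N$ and
$\Pi_\infty$. They are $1$-Lipschitz, they fix $0$, and $\Pi_Ny\to\Pi_\infty y$
for every $y$.

We identify a sequence $f$ with the power series $\sum f_iz^i$ and write
$\pair fy=\sum f_iy_i$. The cone $\cT$ is generated by the $e_p$ and $-m$. Thus
$y\in\cH$ belongs to its polar cone if and only if $f=(y_i/m_i)$ satisfies
\begin{equation}\label{polar}
f\le0\ \text{ on }[0,1),\qquad f=0\ \text{ on }\supp G\cap[0,1).
\end{equation}
The second part of the following theorem is of the classical type introduced by
Chernoff \cite{Ch}.

\begin{theorem}\label{thm:finite}
Let $G$ be any distribution on $(0,1)$.
\begin{enumerate}
\item[(i)] For every $k\le\infty$, $\sum_{i<k}|\hat m_i-m_i|\to0$ almost surely.
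If $k=\infty$, then $\hat\lambda\to\lambda$ and $\hat G\to G$ weakly, almost
surely.
\item[(ii)] If $k<\infty$, then $Y^n\stackrel d\to\Pi_\infty Z$. For $k\le2s$ the
limit is $Z$, and $\hat m=b$ eventually, almost surely. For $k>2s$ the limit is
not Gaussian.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{basic}, the strong law and Scheff\'e's lemma,
$\sum u_i\le2\sum|b_i-m_i|\to0$. The Cauchy--Schwarz inequality gives the first
claim. The second follows from $\hat\lambda\int p^jd\hat G=\sum_{i\ge j}\hat m_i$.

(ii) By Lemma \ref{lem:kkt}, $\sum_i(Z_i^n-Y_i^n)(y_i-Y^n_i)/\hat m_i\le0$ for all
$y\in\cC-\sqrt Nm$. Consider data for which $Z^n$ converges to some $\zeta$. Then
$\hat m\to m$, and the choice $y=0$ shows that $Y^n$ is bounded. Every limit point
lies in $\cT$ and satisfies the inequality that characterises $\Pi_\infty\zeta$.
The extended continuous mapping theorem gives the limit law.

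A nonzero polynomial of degree less than $k$ satisfying \eqref{polar} exists if
and only if $k>2s$, since its zeros in $(0,1)$ must be multiple. So for $k\le2s$
the point $m$ is interior to $\cC$, which proves the second claim. For $k>2s$ take
$f(z)=\prod_r(z-p_r)^2$. The continuous function $y\mapsto\pair f{\Pi_\infty y}$
is nonnegative and not constant, so $\pair f{\Pi_\infty Z}$ is not normal.
\end{proof}

For $k=2s-1$ the estimator of $(q,p)$ in \cite{AP} is a smooth function of
$b=\hat m$, cf.\ \cite[Lemma 3.2]{AP}. Their Theorem 3.3 is thus recovered by the
delta method. The argument above fails for $k=\infty$, since then
$\|Z\|_\cH=\infty$ almost surely.

\subsection{Extremal functions with zeros on a radius}

From now on $k=\infty$ and \eqref{D} holds. The lemmas in this subsection are
deterministic. Let $\cA$ be the Hilbert space of analytic functions in the unit
disc with
\[
\|f\|^2=\sum_im_i|f_i|^2
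=\int\!\!\int_{-\pi}^{\pi}|f(\sqrt p\,e^{\ii\omega})|^2\,\frac{d\omega}{2\pi}\,d\nu(p)<\infty,
\]
and denote its inner product by $(\cdot,\cdot)$. It contains the Hardy space
$H^2$. For a finite multiset $\Lambda\subset[0,1)$ put
\[
B_\Lambda(z)=\prod_{p\in\Lambda}\frac{z-p}{1-pz},\qquad
\tau=\tau(\Lambda)=1+\sum_{p\in\Lambda}(1-p).
\]
Let $\cA_\Lambda$ consist of the functions in $\cA$ that vanish on $\Lambda$,
counting multiplicity, and let $P_\Lambda$ be the orthogonal projection onto it.
Write $\Lambda+l$ for $\Lambda$ with $l$ further copies of $0$. The
\emph{extremal function} $g_\Lambda$ is the unit vector in the one-dimensional
space $\cA_\Lambda\ominus\cA_{\Lambda+1}$ with $(g_\Lambda/B_\Lambda)(0)>0$. None
of the constants below depends on $\Lambda$.

On the circle $z=e^{\ii\omega}$, $|\omega|\le\pi$, the argument of $B_\Lambda$ has
derivative
\begin{equation}\label{theta}
\vartheta(\omega)=\sum_{p\in\Lambda}\frac{1-p^2}{(1-p)^2+4p\sin^2(\omega/2)}.
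\end{equation}
The denominator equals $(1-pe^{\ii\omega})(1-pe^{-\ii\omega})$, and each factor
has modulus at least $|\sin(\omega/2)|$. Therefore $\vartheta$ is analytic, and
bounded by $4\vartheta(\omega)$, in the complex disc of radius $c|\omega|$ about
$\omega$. Consequently
\begin{equation}\label{phase}
\vartheta(\omega)\le C\tau\omega^{-2},\qquad
|\vartheta^{(l)}(\omega)|\le C_l\vartheta(\omega)|\omega|^{-l},\qquad
|\partial_\omega^lB_\Lambda|\le C_l(\tau\omega^{-2})^l.
\end{equation}
Fix an integer $d>a/2+2$ and put $M=2d+1$. Part (i) of the next lemma follows
\cite{SS}, and part (iii) follows \cite{He}.

\begin{lemma}\label{lem:ext}
Let $B=B_\Lambda$ and $g=g_\Lambda$.
\begin{enumerate}
\item[(i)] If $f\in\cA_\Lambda$, then $|f_j|\le C4^je^{-c\tau}\|f\|$ for all $j$.
\item[(ii)] The function $w(z)=\sum m_ig_iz^i$ is orthogonal in $H^2$ to $zBH^2$.
Both $w$ and $g$ are analytic near the closed unit disc.
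\item[(iii)] If $\psi$ is analytic near the closed unit disc, then
$\|\psi g\|\le\|\psi\|_{H^2}$.
\item[(iv)] If $\Psi$ is a $C^d$ function on the circle and $\Psi g$ has no
Fourier coefficients of negative index, then $\|\Psi g\|\le C\|\Psi\|_{C^d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\|f\|=1$. Then $|f(z)|^2\le\sum|z|^{2i}/m_i\le C(1-|z|)^{-M}$. In the
disc $\Omega=\{|z-1/4|<3/4\}$ we have $1-|z|^2>|1-z|^2/3$, so
$|(1-z)^Mf(z)|\le C$ there. The Blaschke factor of $\Omega$ with zero
$p\in[0,1)$ has modulus at most $1-c(1-p)$ on $|z|\le1/4$. Dividing by these
factors and using the maximum principle gives $|f(z)|\le Ce^{-c\tau}$ for
$|z|\le1/4$. Apply Cauchy's estimate.

(ii) The orthogonality holds because $zBH^2\subset\cA_{\Lambda+1}$. The space
$H^2\ominus zBH^2$ consists of rational functions without poles in the closed
disc. Hence $w_i$ and $g_i=w_i/m_i$ decay exponentially.

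(iii) Let $\xi$ be analytic near the closed disc with
$\operatorname{Re}\xi=|\psi|^2$ on the circle. By subharmonicity
$|\psi|^2\le\operatorname{Re}\xi$ in the disc. Since
$(\xi-\xi(0))g\in\cA_{\Lambda+1}$, the integral form of the norm gives
$\|\psi g\|^2\le\operatorname{Re}(\xi g,g)=\operatorname{Re}\xi(0)=\|\psi\|_{H^2}^2$.

(iv) By Lemma \ref{lem:m}, shifting the coefficients by $j$ places in either
direction is an operator of norm at most $(m_0/m_j)^{1/2}$ on $\cA$. Expand
$\Psi$ in its Fourier series and use $\sum_{j\ge1}j^{-d}m_j^{-1/2}<\infty$.
\end{proof}

The next two lemmas are the core of the paper. The first provides an envelope for
the extremal functions. What matters is that the exponent $21/40$ exceeds $1/2$.
Put
\[
F_i=(i+1)^{-21/40}m_i^{-1/2}.
\]

\begin{lemma}\label{lem:env}
For all $\Lambda$ and all integers $x\ge0$, $|(g_\Lambda)_x|\le C\tau^{40}F_x$.
\end{lemma}

\begin{proof}
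Since $|g_x|\le m_x^{-1/2}$, we may assume that $x$ is large and
$\tau\le x^{1/40}$. Put $h=x^{-21/40}$ and $\Gamma=x^{-3/40}$. A subscript denotes
a Fourier coefficient, and a quantity is called negligible if it is $O(x^{-l})$
for every $l$.

\emph{Step 1: the stationary point.} Suppose that $0\le\omega\le\pi$ and
$\vartheta(\omega)\ge x/2$. We claim that
\begin{equation}\label{drop}
\vartheta(\omega)-\vartheta(\omega+h)\ge c\Gamma x.
\end{equation}
By \eqref{phase}, $\omega+h\le C\sqrt{\tau/x}$. The terms of \eqref{theta} with
$(1-p)^2>8\tau/x$ sum to at most $x/4$, so the others sum to at least $x/4$. When
$\omega$ is replaced by $\omega+h$, the denominators of these other terms grow by
at least $ch^2$ and remain below $C\tau/x$. Each such term therefore loses a
fraction at least $ch^2x/\tau\ge c\Gamma$, which proves \eqref{drop}.

The function $\vartheta$ is even, it is nonincreasing on $[0,\pi]$, and
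$\vartheta(\pi)<\tau<x$. Let $\omega_*=\min\{\omega\ge0:\vartheta(\omega)\le x\}$.
Apply \eqref{drop} at $\omega_*-h$ if this number is nonnegative, and at
$\omega_*$ unless $\vartheta(\omega_*)<x/2$. We obtain
\begin{equation}\label{sep}
\vartheta(\omega)\ge x+c\Gamma x\ \text{ if }|\omega|\le\omega_*-h,\qquad
\vartheta(\omega)\le x-c\Gamma x\ \text{ if }|\omega|\ge\omega_*+h.
\end{equation}
Choose a smooth partition of unity $\kappa^-+\kappa^0+\kappa^+=1$ on the circle,
with $l$-th derivatives $O(h^{-l})$, as follows. The function $\kappa^-$ is
supported in $\{h\le|\omega|\le\omega_*-h\}$. The function $\kappa^+$ is supported
in $\{|\omega|\ge\omega_*+h\}$ and equals $1$ for $|\omega|\ge\omega_*+2h$. The
function $\kappa^0$ is supported in three intervals of length $O(h)$.

Let $A$ be smooth with $|A^{(l)}|\le C_lh^{-l}$. Suppose that $A$ is supported in
$\supp\kappa^-$ and $j\le x$, or that it is supported in $\supp\kappa^+$ and
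$j\ge x$. On the support of $A$, \eqref{sep} gives
$|\vartheta-j|\ge c\Gamma(x+|j-x|)$ and $\vartheta\le C|\vartheta-j|/\Gamma$.
Hence $|\vartheta^{(l)}|\le C_l|\vartheta-j|(\Gamma h)^{-l}$ for $l\ge1$, by
\eqref{phase}. Integrating by parts $l$ times yields
\begin{equation}\label{osc}
|(AB)_j|\le C_l\{\Gamma^2h(x+|j-x|)\}^{-l}\le C_l(x+|j-x|)^{-13l/40}.
\end{equation}

\emph{Step 2: the term $\kappa^-g$.} The function $\beta=(1-z)^Mg/B$ is analytic.
By \eqref{phase} and Lemma \ref{lem:ext}(iv), $|\beta_j|\le C\tau^dm_j^{-1/2}$.
With $A=h^M\kappa^-(1-z)^{-M}$ we have
$(\kappa^-g)_x=h^{-M}\sum_{j\ge0}\beta_j(AB)_{x-j}$, which is negligible by
\eqref{osc}.

\emph{Step 3: the term $\kappa^+g$.} By Lemma \ref{lem:ext}(ii),
$w=B\sum_{j\ge0}\alpha_jz^{-j}$ on the circle, with
$|\alpha_j|\le\|w\|_{H^2}\le C$. So
$(\kappa^+w)_x=\sum_{j\ge0}\alpha_j(\kappa^+B)_{x+j}$ is negligible. Next,
\[
m_x(\kappa^+g)_x-(\kappa^+w)_x=\sum_{j\le x}\kappa^+_j(m_x-m_{x-j})g_{x-j}.
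\]
Let $D=\lfloor x^{3/4}\rfloor$. The terms with $|j|>D$ have a negligible sum,
because $|\kappa_j^+|\le C_l(h|j|)^{-l}$ and $|g_i|\le m_i^{-1/2}$. For
$|j|\le2D$, Lemma \ref{lem:m} gives $|m_{x-j}/m_x-1|\le C|j|(\log x)/x$. By
Parseval's identity $\sum j^2|\kappa_j^+|^2\le C/h$. The Cauchy--Schwarz
inequality and $\|g\|=1$ now give
\[
\sqrt{m_x}\,|(\kappa^+g)_x|\le Ch^{-1/2}(\log x)/x\le Ch.
\]

\emph{Step 4: the term $\kappa^0g$.} Let $\tilde\kappa$ be a cutoff with the same
derivative bounds, equal to $1$ on $\supp\kappa^0$ and supported on a set of
measure $O(h)$. Put $\psi(z)=\sum_{|j|\le D}\kappa_j^0z^{j+D}$. Truncating the
Fourier series of $\tilde\kappa$ and $\kappa^0$ as in Step 3, we see that
$(\kappa^0g)_x=(\tilde\kappa\kappa^0g)_x$ differs by a negligible amount from
$\sum_{|j|\le D}\tilde\kappa_j(\psi g)_{x+D-j}$. By Lemma \ref{lem:ext}(iii), the
modulus of this sum is at most
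\[
C\|\tilde\kappa\|_{L^2}\,m_x^{-1/2}\|\psi\|_{H^2}\le Chm_x^{-1/2}.
\]
Adding the three terms proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ent}
Let $T\ge2$ and $0<\delta\le1$. The multisets with $\tau(\Lambda)\le T$ can be
divided into at most $\exp\{C\log^3(T/\delta)\}$ classes such that, for $\Lambda$
and $\tilde\Lambda$ in the same class,
$\|g_{\Lambda+l}-g_{\tilde\Lambda+l}\|\le\delta$ for all $l\ge0$.
\end{lemma}

\begin{proof}
Let $0<\gamma<1/2$ and
\[
E(z)=\Big(\frac{1-z}{1-(1-\gamma)z}\Big)^M
=\Big(1-\frac{\gamma z}{1-(1-\gamma)z}\Big)^M.
\]
Then $E(0)=1$, $\|E-1\|_{H^2}\le C\sqrt\gamma$, and
$|\partial_\omega^jE|\le C\gamma^{-M}|\omega|^{M-j}$ on the circle for $j\le d$.
Put $\omega_0=\gamma^{M+1}T^{-d}$.

Cover the arc $\{|\omega|\ge\omega_0\}$ by $O(\log(T/\gamma))$ intervals, each the
middle half of a diameter of a disc in which $\vartheta$ is analytic and bounded
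by $CT\omega_0^{-2}$. On each disc, rescaled to radius one, round the first
$C\log(T/\gamma)$ Taylor coefficients of $\vartheta$ to accuracy $(\gamma/T)^C$.
Classify $\Lambda$ by these rounded values and by the parity of its cardinality.
There are at most $\exp\{C\log^3(T/\gamma)\}$ classes. Within a class,
$\tilde\vartheta-\vartheta$ and its first $d$ derivatives are bounded by
$\gamma^{M+1}$ on the arc.

For $\Lambda,\tilde\Lambda$ in one class, with Blaschke products $B,\tilde B$, put
$\Psi=E(\tilde B/B-1)$. We claim that $\|\Psi\|_{C^d}\le C\gamma$. On the arc this
holds because the equal parity gives
$\tilde B/B=\exp\{\ii\int_\pi^\omega(\tilde\vartheta-\vartheta)\}$ for
$\omega_0\le\omega\le2\pi-\omega_0$. For $|\omega|\le\omega_0$, \eqref{phase}
bounds the derivatives of order at most $d$ by
$C\gamma^{-M}T^d|\omega|^{M-2d}\le C\gamma$.

Let $g=g_{\Lambda+l}$, $\tilde g=g_{\tilde\Lambda+l}$ and
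$f=E\tilde Bg/B\in\cA_{\tilde\Lambda+l}$. Since $f-g=(E-1)g+\Psi g$, parts (iii)
and (iv) of Lemma \ref{lem:ext} give $\|f-g\|\le C\sqrt\gamma$. Moreover
$f-(f,\tilde g)\tilde g\in\cA_{\tilde\Lambda+l+1}$, so
\[
(f,\tilde g)=\frac{(g/B_{\Lambda+l})(0)}{(\tilde g/B_{\tilde\Lambda+l})(0)}.
\]
After interchanging $\Lambda$ and $\tilde\Lambda$ if necessary, this ratio is at
least $1$. Then $\|f-\tilde g\|^2\le\|f\|^2-1\le C\sqrt\gamma$, and thus
$\|g-\tilde g\|\le C\gamma^{1/4}$. Take $\gamma=c\delta^4$.
\end{proof}

We can now remove the restriction on $\tau$.

\begin{lemma}\label{lem:proj}
Let $J\ge2$, and let $f$ be a polynomial of degree less than $J$ with
$\|f\|\le1$. Then $|(P_\Lambda f)_i|\le CJ^{41}F_i$ for all $\Lambda$ and $i$. For
$0<\delta\le1$, the set of all $P_\Lambda f$ contains a $\delta$-net of
cardinality at most $\exp\{C\log^3(J/\delta)\}$.
\end{lemma}

\begin{proof}
Since $f$ is orthogonal to $\cA_{\Lambda+J}$,
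\[
P_\Lambda f=\sum_{l<J}(f,g_{\Lambda+l})\,g_{\Lambda+l},\qquad
|(f,g_{\Lambda+l})|\le\min\{1,C4^Je^{-c\tau(\Lambda)}\},
\]
where the bound comes from Lemma \ref{lem:ext}(i). The first claim follows from
Lemma \ref{lem:env}, because $(\tau+J)^{40}\min\{1,C4^Je^{-c\tau}\}\le CJ^{40}$.
If $\tau(\Lambda)>T=C(J+\log(1/\delta))$, then $\|P_\Lambda f\|\le\delta/2$. To
the remaining $\Lambda$ apply Lemma \ref{lem:ent} with $\delta/(2J)$ in place of
$\delta$.
\end{proof}

\subsection{Asymptotic properties of the mle}

Three auxiliary lemmas precede the main theorem. For real $f\in\cA$ and $y\in\cH$
define the seminorm
\[
[y]_f=\sup_\Lambda|\pair{P_\Lambda f}y|,
\]
where $\Lambda$ runs through the finite sets of rationals in $[0,1)$, including
the empty set.

\begin{lemma}\label{lem:lip}
For $N\le\infty$ and $y,y'\in\cH$, $|\pair f{\Pi_Ny-\Pi_Ny'}|\le2[y-y']_f$.
\end{lemma}

\begin{proof}
Let $Q_\Lambda$ be the orthogonal projection of $\cH$ onto the span of
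$\{e_p:p\in\Lambda\}$. The isometry $f\mapsto(m_if_i)$ maps the real functions in
$\cA_\Lambda$ onto the orthogonal complement of this span. Hence
$\pair f{Q_\Lambda y}=\pair{f-P_\Lambda f}y$.

Let $\Pi$ be the projection onto the cone generated by finitely many $e_p$ with
rational $p$. Then $\Pi y=Q_\Lambda y$, where $\Lambda$ indexes the generators
with a positive coefficient in $\Pi y$. The function
$\alpha\mapsto\pair f{\Pi(y'+\alpha(y-y'))}$ is therefore continuous, and at each
point it agrees with one of finitely many affine functions. Their slopes are at
most $2[y-y']_f$ in modulus, so the inequality holds for $\Pi$. Exhausting the
rationals, we obtain it for the projection onto $\cC$. Translation gives it for
$\Pi_N$, and letting $N\to\infty$ gives it for $\Pi_\infty$.
\end{proof}

Let $K_0$ be the least integer with $\sum_{i\ge K_0}m_i\le1/(N\log N)$, and put
$K=\lceil K_0\log^2N\rceil$. By Lemma \ref{lem:m}, $K=N^{1/a+o(1)}$. We write
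$y\one_I$ for the sequence $y$ set to zero outside $I$.

\begin{lemma}\label{lem:rem}
For every fixed $\varepsilon>0$ and $\beta<a/2$,
\begin{gather}
\sum_i(u_i+v_i)=O_P(N^{-1+\varepsilon}),\label{prior}\\
\sum_{i<K}(i+1)^\beta(u_i+v_i)+\sum_{i\ge K}(i+1)^\beta(m_i+\hat m_i)
=O_P(N^{-1/2-c}).\label{tail}
\end{gather}
Moreover, $Y^n=\Pi_N(Z^n\one_{[0,K)}+W^n)$, where $W^n\in\cH$ and
$\sum_iF_i|W_i^n|=O_P(N^{-c})$.
\end{lemma}

\begin{proof}
With probability tending to one, $i_*<K_0$ and $\hat m_0\le2m_0$. We work on this
event. Extend $m$, $\hat m$ and $\varphi$ to real $x\ge1$ by replacing $p^i$ with
$p^x$. Choose a constant $A$ such that $m(2K)\ge3m_0N^{-A}$ for large $N$. Split
the integrals at $x|\log p|=A\log N$. For fixed $l$, large $N$ and $1\le x\le2K$
this gives
\[
|m^{(l)}(x)|+|\hat m^{(l)}(x)|\le2(A\log N/x)^l\{m(x)+\hat m(x)\},
\]
and hence $|\varphi^{(l)}(x)|\le C_l(\log N/x)^l$.

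Divide $[1,K)$ into $O(N^{\varepsilon/2}\log N)$ intervals
$[x,x(1+N^{-\varepsilon/2}))$, and treat $\{0\}$ as one more interval. By Taylor's
formula of a fixed high order, $\varphi$ is within $1/N$ on $[0,K)$ of a piecewise
polynomial $\tilde\varphi$. Extended by zero, $\tilde\varphi$ lies in a
deterministic linear space of dimension at most $N^\varepsilon$. The supremum of
$\pair f{Z^n}^2$ over the unit ball of that space has expectation equal to the
dimension. Also $\|\tilde\varphi\|\le(\sum u_i)^{1/2}+C/N$. Thus \eqref{basic}
gives
\[
\sum(u_i+v_i)\le O_P(N^{(\varepsilon-1)/2})\Big\{\Big(\sum u_i\Big)^{1/2}+C/N\Big\}+O_P(1/N),
\]
which proves \eqref{prior}.

For \eqref{tail} we may take $\beta\ge0$. We have $K^\beta\le N^{1/2-c}$, so
\eqref{prior} controls the first sum. Next,
$\sum_{i\ge K}(i+1)^\beta m_i=N^{\beta/a-1+o(1)}$. By Lemma \ref{lem:kkt},
$\hat m_i\le\hat m_0e^{-i/K_0}$, so the contribution of $\hat m$ is smaller than
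any power of $N$.

By Lemma \ref{lem:kkt}, $\hat m$ is the projection onto $\cC$ of the vector
$(\hat m_i+m_i\rho_i)\in\cH$. In view of \eqref{id}, the representation of $Y^n$
holds with
\[
W_i^n=\sqrt N\{u_i+v_i-2(b_i-m_i)\varphi_i\}\quad(i<K),\qquad
W_i^n=\sqrt N(\hat m_i-2m_i)\quad(i\ge K).
\]
Since $F_i=i^{a/2-1/40+o(1)}$, \eqref{tail} handles every term except
\[
\sum F_i|b_i-m_i||\varphi_i|\le
\Big\{\sum F_i^2\frac{(b_i-m_i)^2}{b_i+m_i}\Big\}^{1/2}\Big\{\sum(u_i+v_i)\Big\}^{1/2}.
\]
The first sum on the right has expectation at most
$\sum(i+1)^{-21/20}\min\{1/(Nm_i),2\}=O(N^{-c})$. Now apply \eqref{prior} with
$\varepsilon=c/2$.
\end{proof}

\begin{lemma}\label{lem:noise}
There is an $\eta>0$ such that the following holds for large $N$. Let
$2\le J\le N^\eta$, and let $\mathcal F$ be a set of at most $J$ real polynomials
of degree less than $J$ and norm at most $1$. Then, for all integers $L\ge0$,
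\[
\mathbb E\max_{f\in\mathcal F}\,[Z^n\one_{[L,K)}]_f
\le C\min\{\log^3J,\ J^{42}L^{-1/100}\}.
\]
The same bound holds for $Z\one_{[L,L')}$, for all $J\ge2$ and $L<L'<\infty$.
\end{lemma}

\begin{proof}
Suppose that $\|f\|\le A$ and $\max|f_i|\le A\sqrt N$. The Poisson moment
generating function gives $\mathbb E\exp(\pm\pair f{Z^n}/A)\le e$. Hence the
maximum of $|\pair f{Z^n}|$ over $V$ such sequences has expectation at most
$A(1+\log2V)$.

Consider a block $I=[x,2x)\cap[0,K)$ with $x\ge1$. Replace each $P_\Lambda f$ by a
point of the net in Lemma \ref{lem:proj}, with $\delta=1/x$. The error on $I$ is
at most $\delta\|Z^n\one_I\|_\cH$, whose expectation is at most $x^{-1/2}$. For
$i<K=N^{1/a+o(1)}$ we have $F_i\le C\sqrt N(i+1)^{-1/50}$, and also
$\sum_Im_iF_i^2\le Cx^{-1/20}$. So the net points, restricted to $I$, satisfy the
above conditions with $A=CJ^{41}x^{-1/50}$. The block contributes at most
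$CJ^{41}x^{-1/50}\log^3(Jx)$. Summing over $x=L,2L,4L,\dots$ proves the second
bound.

By that bound, the indices $i\ge L_1=J^{4200}$ contribute at most $C$. Treat
$[L,L_1)$ as a single block, with $\delta=1/L_1$. The net points have norm at most
$1$, and on this block their coordinates are at most $m_{L_1}^{-1/2}\le\sqrt N$ if
$\eta$ is small. Thus $A=1$ is allowed, which proves the first bound. For $Z$ the
condition on $\max|f_i|$ is not needed, and the same proof applies.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k=\infty$ and assume \eqref{D}.
\begin{enumerate}
\item[(i)] For each $i$, the limit
$Y_i=\lim_{L\to\infty}\{\Pi_\infty(Z\one_{[0,L)})\}_i$ exists in $L^1$.
\item[(ii)] Let $f$ be a real sequence with $f_i=O(i^\beta)$ for some $\beta<a/2$.
Then $\sum f_iY_i$ converges almost surely, and
\[
\Big(\sqrt N\sum_{i\le j}f_i(\hat m_i-m_i)\Big)_{j\ge0}\stackrel d\to
\Big(\sum_{i\le j}f_iY_i\Big)_{j\ge0}
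\]
in the space of convergent sequences with the supremum norm.
\item[(iii)] If $S(G)=\infty$, then $Y=Z$, and
$\sup_j|\sum_{i\le j}f_i(\hat m_i-b_i)|=o_P(n^{-1/2})$ for $f$ as in (ii).
\item[(iv)] If $S(G)<\infty$, then $Y$ is not a Gaussian process.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemmas \ref{lem:lip} and \ref{lem:noise}, applied to a multiple of $z^i$, show
that the sequence is Cauchy in $L^1$.

(ii) First let $f$ be a polynomial. By Lemmas \ref{lem:lip} and \ref{lem:rem}, for
$L\le K$,
\[
|\pair f{Y^n-\Pi_N(Z^n\one_{[0,L)})}|\le2[Z^n\one_{[L,K)}]_f+2[W^n]_f.
\]
The first term has expectation $O(L^{-1/100})$, uniformly in large $n$. The second
is $o_P(1)$ by Lemmas \ref{lem:proj} and \ref{lem:rem}. For fixed $L$, the central
limit theorem and the convergence of the $1$-Lipschitz maps $\Pi_N$ give
$\Pi_N(Z^n\one_{[0,L)})\stackrel d\to\Pi_\infty(Z\one_{[0,L)})$, jointly with any
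finite set of coordinates of $Z^n$. By \cite[Theorem 3.2]{Bi}, the
finite-dimensional distributions of $(Z^n,Y^n)$ converge to those of $(Z,Y)$.

Now fix $f$ as in the statement. We show that, for every $\delta>0$,
\begin{equation}\label{tight}
\lim_{J_0\to\infty}\limsup_{n\to\infty}\,
\mathbb P\Big(\sup_{j\ge J_0}\Big|\sum_{J_0\le i\le j}f_iY_i^n\Big|>\delta\Big)=0,
\end{equation}
where $J_0$ runs through the powers of two. Let $J_1$ be the largest power of two
not exceeding $N^\eta$. We decrease $\eta$ so that
$J_1^{41}\sum F_i|W_i^n|=o_P(1)$. For a power of two $J\in(J_0,J_1]$, the
polynomials $f\one_{[J/2,j]}$, $J/2\le j<J$, have norm at most $CJ^{-c}$, since
$\beta<a/2$. Apply Lemma \ref{lem:lip} to them with $y'=0$, and then Lemmas
\ref{lem:proj} and \ref{lem:noise}. It follows that the indices in $[J_0,J_1)$
contribute to the supremum at most $o_P(1)$ plus a variable with expectation at
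most $C\sum_{J>J_0}J^{-c}\log^3J$. This sum over powers of two tends to zero as
$J_0\to\infty$.

For the remaining indices use $|\hat m_i-m_i|\le u_i+\sqrt{2m_iu_i}$ and
\eqref{tail}. This gives
\[
\sum_{i\ge J_1}|f_iY_i^n|\le o_P(1)+
\Big(2N\sum_iu_i\Big)^{1/2}\Big(\sum_{i\ge J_1}m_if_i^2\Big)^{1/2}.
\]
The last factor is $O(N^{-c\eta})$, so the right side is $o_P(1)$ by
\eqref{prior} with a small $\varepsilon$. This proves \eqref{tight}. By the
portmanteau theorem the same tail bound holds for $Y$, so $\sum f_iY_i$ converges
almost surely. A second application of \cite[Theorem 3.2]{Bi} gives (ii).

(iii) A function $f\in\cA$ that satisfies \eqref{polar} lies in $\cA_\Lambda$ for
sets $\Lambda$ with arbitrarily large $\tau(\Lambda)$. It is zero by Lemma
\ref{lem:ext}(i). Hence $\cT=\cH$ and $Y=Z$. The joint convergence above gives
$Y_i^n-Z_i^n=o_P(1)$ for each $i$. The tails are controlled by \eqref{tight} for
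$Y^n$ and by Kolmogorov's inequality for $Z^n$.

(iv) The Blaschke product $B(z)=\prod(p-z)/(1-pz)$, taken over
$p\in\supp G\cap[0,1)$, converges. The function $f=B^2$ has bounded real
coefficients and vanishes on $\supp G\cap[0,1)$. Therefore
$\pair f{Y^n}=\sqrt N\int B^2d\hat\nu\ge0$, and $\pair fY\ge0$ by (ii). If $Y$
were Gaussian, $\pair fY$ would be almost surely constant.

Fix $L$. Apply Lemmas \ref{lem:lip} and \ref{lem:noise} to the dyadic blocks of
$f$, and use the independence of the $Z_i$. We get
\[
\mathbb E\big(|\pair fY-\pair f{\Pi_\infty(Z\one_{[0,L)})}|\ \big|\ Z_0,\dots,Z_{L-1}\big)\le C.
\]
If $\pair fY$ is constant, the continuous function $y\mapsto\pair f{\Pi_\infty y}$
is thus bounded on the sequences supported in $[0,L)$. Being positively
homogeneous, it vanishes there. Since $L$ is arbitrary, it vanishes on $\cH$. But
its value at $e_p\in\cT$ is $B(p)^2$, which is positive for $p\notin\supp G$. This
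contradiction ends the proof.
\end{proof}

The exponent $a/2$ in (ii) cannot be increased, since $\sum i^\beta Z_i$ diverges
for $\beta>a/2$. Taking $f_i=1$ and applying the delta method, we obtain a limit
law for all moments of $\hat G$ at once. When $S(G)=\infty$ it reads
\[
\Big(\sqrt{\lambda N}\int p^j\,d(\hat G-G)\Big)_{j\ge0}\stackrel d\to
\Big(\mathbb B\Big(\int p^j\,dG\Big)\Big)_{j\ge0}
\]
in the supremum norm, where $\mathbb B$ is a standard Brownian bridge.

\section{Estimation of the individual parameters $(q_r,p_r)$}\label{sec:marks}

We return to the parameters studied in \cite{AP}, now for an infinite line
spectrum
\[
G=\sum_{j\ge1}q_j\delta_{p_j},\qquad q_j>0,\quad 0<p_1<p_2<\cdots\uparrow1.
\]
The mle may represent one line by several nearby atoms, so we read off a line as a
local mass and a local mean. Fix $r$, and a continuous function
$\chi:[0,1]\to[0,1]$ that equals $1$ near $p_r$ and whose support is a compact
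subset of $(0,1)$ containing no other $p_j$. For a spectrum $G'$ put
\[
\theta(G')=\Big(\int\chi\,dG',\ \frac{\int p\chi(p)\,dG'(p)}{\int\chi\,dG'}\Big),
\]
so that $\theta(G)=(q_r,p_r)$. The window $\chi$ only labels the line and plays no
part in computing $\hat G$. Let $\mathcal U_n$ be the set of pairs $(\lambda',G')$
whose intensities $m'$ satisfy $\|m'-m\|_\cH\le N^{-1/2}$, and write $\mathbb P'$
for the corresponding law of the data.

\begin{theorem}\label{thm:marks}
Let $k=\infty$ and assume \eqref{D}.
\begin{enumerate}
\item[(i)] If $\sum_j(1-p_j)<\infty$, then $\theta(\hat G)\to(q_r,p_r)$ almost
surely, $\sqrt n\{\theta(\hat G)-(q_r,p_r)\}$ converges in distribution, and
\[
\lim_{H\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal U_n}
\mathbb P'\big(\sqrt N|\theta(\hat G)-\theta(G')|>H\big)=0.
\]
\item[(ii)] If $\sum_j(1-p_j)=\infty$, then for either coordinate $\theta_l$ of
$\theta$, every sequence of estimators $T_n$ and every $H>0$,
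\[
\liminf_{n\to\infty}\ \sup_{\mathcal U_n}
\mathbb P'\big(\sqrt N|T_n-\theta_l(G')|>H\big)\ge\tfrac12.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use two elementary facts:
\begin{equation}\label{lr}
\mathbb E\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2=\exp(N\|m'-m\|_\cH^2),\qquad
|\lambda'-\lambda|\le\sqrt\lambda\,\|m'-m\|_\cH.
\end{equation}

(i) Consistency follows from Theorem \ref{thm:finite}. Put
$d\nu'=\lambda'(1-p)\,dG'$. Then $\theta(G')$ is a smooth function of
$\lambda'=\sum m_i'$ and of the integrals $\int f\,d\nu'$ for $f=\chi/(1-p)$ and
$f=p\chi/(1-p)$. Let $f$ be one of these two functions. Let $B$ be the Blaschke
product with zeros $p_j$, and let $B_r$ be the same product without the $r$-th
factor. Choose $Q(z)=(\alpha_0+\alpha_1z)B_r(z)^2$ with $Q(p_r)=f(p_r)$ and
$Q'(p_r)=f'(p_r)$.

The function $h=(f-Q)/B^2$ extends continuously to $[0,1]$. Indeed, on $\supp\chi$
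the only zero of $B$ is $p_r$, where $f-Q$ is analytic and has a double zero. Off
$\supp\chi$, $h$ is a rational function whose only pole in $[0,1]$ is $p_r$. Since
$B=0$ at every atom of $\nu$, each polynomial $\pi$ satisfies
\begin{equation}\label{sandwich}
\Big|\int f\,d(\nu'-\nu)-\pair{Q+\pi B^2}{m'-m}\Big|
\le\sup_{[0,1]}|h-\pi|\ \pair{B^2}{m'-m}.
\end{equation}
The functions $Q+\pi B^2$ and $B^2$ are bounded in the unit disc, so their
coefficients are bounded. Take $\nu'=\hat\nu$, and let $\pi$ tend uniformly to
$h$. By Theorem \ref{thm:main}(ii) and \eqref{sandwich}, the variables
$\pair{Q+\pi B^2}Y$ converge in probability, and
\[
\sqrt N\int f\,d(\hat\nu-\nu)\stackrel d\to\lim_{\pi\to h}\pair{Q+\pi B^2}Y.
\]
By the Cram\'er--Wold device this holds jointly for the two functions $f$ and with
$\sqrt N(\hat\lambda-\lambda)\stackrel d\to\sum Y_i$. The delta method gives the
limit law.

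On $\mathcal U_n$, \eqref{sandwich} with $\pi=0$ and \eqref{lr} give
$|\theta(G')-\theta(G)|\le CN^{-1/2}$ for large $n$. They also give
$\mathbb P'(A)\le\{e\,\mathbb P(A)\}^{1/2}$ for every event $A$. The uniform
statement therefore follows from tightness under $\mathbb P$.

(ii) Let $\varepsilon\in(0,1)$ be small. In the measure $\lambda G$, replace the
mass $\lambda q_r$ at $p_r$ by the mass $\lambda(q_r+4H/\sqrt N)$ at
$p_r+4H/\sqrt N$. This changes $m$ by $N^{-1/2}(y+o(1))$ for a fixed $y\in\cH$. By
Lemma \ref{lem:ext}(i), the vectors $e_{p_j}$, $j\ne r$, span a dense subspace of
$\cH$. Choose a finite combination with
$\|y-\sum_{j\ne r}c_je_{p_j}\|_\cH<\varepsilon$, and subtract $c_j/\sqrt N$ from
the mass of $\nu$ at $p_j$.

For large $n$ all masses stay positive, and we obtain a pair $(\lambda',G')$ with
$\|m'-m\|_\cH\le\varepsilon N^{-1/2}$. By \eqref{lr}, both coordinates of
$\theta(G')-\theta(G)$ exceed $3H/\sqrt N$ if $\varepsilon$ is small enough. The
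total variation distance between $\mathbb P'$ and $\mathbb P$ is at most
$\frac12(e^{\varepsilon^2}-1)^{1/2}\le\varepsilon$. Hence the two error
probabilities of $T_n$ sum to at least $1-\varepsilon$. Let
$\varepsilon\downarrow0$.
\end{proof}

Under the exponential absorption law $p=e^{-c\mu}$, where $\mu$ is the wavelength,
$S(G)$ is finite exactly when the wavelengths have a finite sum. Consider
$\mu_j=\mu_1j^{-\gamma}$ with weights $q_j$ proportional to $j^{-1-\delta}$, where
$\gamma,\delta>0$. Then \eqref{D} holds with $a=\delta/\gamma$. For $\gamma>1$ the
mle recovers every line at the rate $\sqrt n$. The harmonic overtones, $\gamma=1$,
lie just on the other side of the boundary. For them the moments of $\hat G$ are
asymptotically normal, but no method recovers a single line at the rate $\sqrt n$
locally uniformly.

\section{Discussion and conclusions}\label{sec:disc}

In the model of \cite{AP} two properties hold together: the fitted intensities are
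asymptotically normal, and each $(q_r,p_r)$ is estimated at the rate $\sqrt n$. We
have shown that for an infinite line spectrum with a power tail exactly one of the
two survives, and that the sum \eqref{S} decides which. In both cases the fitted
intensities have a limit distribution at the rate $\sqrt n$, with no logarithmic
loss and no tuning of the estimator.

Our limit theorems cover every $G$ when $k$ is fixed and finite, but for
$k=\infty$ they require \eqref{D}. The polynomial lower bound on $m_i$ enters
through Lemma \ref{lem:ext}, and we make no claim for spectra with a lighter tail
at $1$. Nor have we treated a finite number of layers that grows with $n$.

When $S(G)<\infty$, the limit law depends on the cone $\cT$, and we do not assert
that the limit in Theorem \ref{thm:marks}(i) is normal. Constructing confidence
intervals for a single wavelength in this case remains a problem for future work.

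\begin{thebibliography}{99}

\bibitem{AHKP} D.~Anevski, R.~Hall-Wilton, K.~Kanaki and V.~Pastukhov (2016).
A stochastic process approach to multilayer neutron detectors. arXiv:1612.01934.

\bibitem{AP} D.~Anevski and V.~Pastukhov (2018). Estimating the distribution of
marks of a homogeneous marked Poisson process. arXiv:1808.09448.

\bibitem{BBW} F.~Balabdaoui, H.~Besdziek and Y.~Wang (2025). Parametric
convergence rate of some nonparametric estimators in mixtures of power series
distributions. arXiv:2508.00163.

\bibitem{Bi} P.~Billingsley (1999). \emph{Convergence of Probability Measures},
2nd ed. Wiley.

\bibitem{BP} D.~B\"ohning and V.~Patilea (2005). Asymptotic normality in mixtures
of power series distributions. \emph{Scand. J. Statist.} \textbf{32}, 115--131.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi (1995). \emph{Polynomials and Polynomial
Inequalities}. Springer.

\bibitem{Ch} H.~Chernoff (1954). On the distribution of the likelihood ratio.
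\emph{Ann. Math. Statist.} \textbf{25}, 573--578.

\bibitem{He} H.~Hedenmalm (1991). A factorization theorem for square
area-integrable analytic functions. \emph{J. Reine Angew. Math.} \textbf{422},
45--68.

\bibitem{LT} D.~Lambert and L.~Tierney (1984). Asymptotic properties of maximum
likelihood estimates in the mixed Poisson model. \emph{Ann. Statist.}
\textbf{12}, 1388--1399.

\bibitem{LPRH} D.~Le, T.~Pham, A.~Rinaldo and N.~Ho (2026). Weak limits of
parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

\bibitem{Li} B.~G.~Lindsay (1983). The geometry of mixture likelihoods: a general
theory. \emph{Ann. Statist.} \textbf{11}, 86--94.

\bibitem{MW} M.~Meyer and M.~Woodroofe (2000). On the degrees of freedom in
shape-restricted regression. \emph{Ann. Statist.} \textbf{28}, 1083--1104.

\bibitem{SS} H.~S.~Shapiro and A.~L.~Shields (1962). On the zeros of functions
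with finite Dirichlet integral and some related function spaces. \emph{Math. Z.}
\textbf{80}, 217--229.

\bibitem{vdG97} S.~van de Geer (1997). Asymptotic normality in mixture models.
\emph{ESAIM Probab. Statist.} \textbf{1}, 17--33.

\bibitem{vdG00} S.~van de Geer (2000). \emph{Empirical Processes in
M-Estimation}. Cambridge University Press.

\bibitem{ZV} Y.~Zhang and S.~Volgushev (2026). Adaptivity of the NPMLE to finitely
discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

\end{thebibliography}
\end{document}
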